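# A short proof of the normal limit for the Mahalanobis-distance based penalized empirical likelihood

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Lahiri and Mukhopadhyay (2012a) on the null distribution of Bartolucci's penalized empirical likelihood (PEL) ratio, for $n$ iid observations of dimension $p\to\infty$. Of their three regularity conditions we use only one: the standardized sample covariance matrix is within $o_p(p^{-1/2})$ of the identity in operator norm. Their higher moment and mixing conditions are not needed, and the penalty factor may be any positive sequence of order $o(n/\sqrt p)$.

KEYWORDS AND PHRASES: Empirical likelihood, High dimension, Hotelling's statistic, Lindeberg condition, Penalization.

## 1. INTRODUCTION

The empirical likelihood (EL) of Owen (1988) can assess a hypothesized mean only if it lies in the convex hull of the data. Bartolucci (2007) replaced this constraint by a Mahalanobis-distance penalty and obtained a chi-squared limit in fixed dimension. Lahiri and Mukhopadhyay (2012a), hereafter LM, let the dimension $p$ grow with the sample size $n$. They showed that the log PEL ratio is asymptotically normal when the penalty factor is of order $n/p$, under a moment condition, a mixing condition on the coordinates, and a rate condition on the sample covariance matrix. A companion paper, Lahiri and Mukhopadhyay (2012b), treats a different, coordinate-wise penalty.

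The proof in LM, the only one known to us, has two parts. The first locates the optimal weights by Lagrange multipliers, a maximal inequality and Brouwer's fixed point theorem. It then reduces the statistic to the squared norm of the sample mean through a third order expansion and a truncation argument. The second part is a central limit theorem (CLT) for this squared norm, for which a blocking argument is indicated. Other CLTs for such norms have been obtained by martingale methods (Portnoy (1988), Peng and Schick (2018)) and by Gaussian comparison (Xu, Zhang and Wu (2014)), under moment or Lindeberg-type hypotheses.

Here both parts are replaced by short direct arguments. For the first, a tangent line bound on the penalty traps the log PEL ratio between two multiples of Hotelling's statistic, so the optimal weights never have to be found. For the second, the rate condition on the sample covariance matrix already implies the required Lindeberg condition, by one application of Jensen's inequality. Normality then follows by differentiating the characteristic function. No CLT is quoted, and no moment of the observations beyond the second is used. We recover the full theorem of LM, without its moment and mixing conditions.

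The devices involved have precedents. The tangent line bound is an instance of the convex duality familiar in EL (Owen (2001)). Deterministic bounds for the standard EL ratio are given by Peng and Schick (2013, Lemma 5.2), and a linear tilt is combined with a conjugate inequality, in fixed dimension, by Namkoong (2026). Removing the diagonal of the squared norm by subtracting a trace goes back at least to Bai and Saranadasa (1996). The link between stable sums of squares and normal limits is due to Raikov (1938); see also Giné (1980). The differential equation for the characteristic function is Tikhomirov's (1980) form of the method of Stein (1972). Our contribution is the explicit bound for the PEL, together with the use of Raikov's idea along the random direction of the sample mean.

Section 2 defines the statistic and Section 3 states the theorem. Section 4 gives an example outside the original conditions. The complete proof is in Section 5.

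## 2. FORMULATION OF THE PEL

For each $n$, let $\mathbf X_1,\dots,\mathbf X_n$ be iid in $\mathbb R^p$, with mean $\boldsymbol\mu$ and a finite, nonsingular covariance matrix $\Sigma_p$. Both $p$ and the common distribution may depend on $n$. Put

$$\bar{\mathbf X}_n=n^{-1}\sum_{i=1}^n\mathbf X_i,\qquad S_n=n^{-1}\sum_{i=1}^n(\mathbf X_i-\bar{\mathbf X}_n)(\mathbf X_i-\bar{\mathbf X}_n)'.$$

Let $\Pi_n$ be the set of probability vectors $\pi=(\pi_1,\dots,\pi_n)$, and write $\mathbf v=\sum_i\pi_i\mathbf X_i$. For a nonrandom penalty factor $\lambda=\lambda_n>0$, the PEL ratio $R_n(\boldsymbol\mu_0)$ for testing $H_0:\boldsymbol\mu=\boldsymbol\mu_0$ is given by

$$\log R_n(\boldsymbol\mu_0)=\sup_{\pi\in\Pi_n}\Big\{\sum_{i=1}^n\log(n\pi_i)-\lambda(\mathbf v-\boldsymbol\mu_0)'S_n^{-1}(\mathbf v-\boldsymbol\mu_0)\Big\}.\tag{2.1}$$

Only strictly positive weights matter in this supremum. We shall compare (2.1) with Hotelling's statistic

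$$H_n=n(\bar{\mathbf X}_n-\boldsymbol\mu_0)'S_n^{-1}(\bar{\mathbf X}_n-\boldsymbol\mu_0).$$

Both statistics may be defined arbitrarily when $S_n$ is singular. Under Condition (C.3) below, the probability of this event tends to zero.

## 3. MAIN RESULTS

### 3.1 Conditions

Choose $\Sigma_p^{1/2}$ with $\Sigma_p^{1/2}(\Sigma_p^{1/2})'=\Sigma_p$, and set $\mathbf Y_i=(\Sigma_p^{1/2})^{-1}(\mathbf X_i-\boldsymbol\mu_0)$. Under $H_0$, these vectors have mean zero and covariance matrix $\mathbb I_p$, the identity. Let $\bar{\mathbf Y}_n$ and $\tilde S_n$ be their sample mean and sample covariance matrix, with divisor $n$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The conditions of LM are the following.

**(C.1)** For some $\delta>0$, the moments $E|Y_{1j}|^{4+\delta}$ of the coordinates of $\mathbf Y_1$ are bounded uniformly in $j$ and $n$.

**(C.2)** The strong mixing coefficients of $Y_{11},\dots,Y_{1p}$ are bounded, uniformly in $n$, by numbers $\alpha(m)$ with $\sum_m\alpha(m)^{\delta/(4+\delta)}<\infty$.

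**(C.3)** $\|\tilde S_n-\mathbb I_p\|=o_p(p^{-1/2})$.

We assume only (C.3), which implicitly limits the growth of $p$. As LM note, it holds if (C.1) holds and $p=o(n^{1/3})$.

### 3.2 The main result

**Theorem.** *Assume (C.3), and let $p\to\infty$ and $0<\lambda=o(n/\sqrt p)$ as $n\to\infty$. Then, under $H_0$,*

$$\frac1{\sqrt{2p}}\Big(-\frac n\lambda\log R_n(\boldsymbol\mu_0)-p\Big)\to^d N(0,1).\tag{3.1}$$

*In particular, if $\lambda\sim c_0n/p$ with $c_0\in(0,\infty)$, then*

$$p^{1/2}\Big(\log R_n(\boldsymbol\mu_0)+\frac{\lambda p}{n}\Big)\to^d N(0,2c_0^2).\tag{3.2}$$

Assertion (3.2) is the conclusion of LM's theorem. It follows from (3.1) on multiplying by $-\sqrt2\,\lambda p/n$, which tends to $-\sqrt2\,c_0$. The form (3.1) also supplies the scaling for the case $\lambda p/n\to0$, and for the case $\lambda p/n\to\infty$ as long as $\lambda=o(n/\sqrt p)$.

We have corrected two evident misprints in LM's statement. It refers to "(C.1)–(C.4)", although only three conditions are listed. It also gives the penalty rate as "$\lambda\sim c_0\frac{2\lambda p}{n}$", whereas the rate used in the rest of that paper is $\lambda\sim c_0n/p$.

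## 4. AN EXAMPLE

Condition (C.3) can hold when both (C.1) and (C.2) fail. Let $\mathbf X_1=\boldsymbol\mu_0+\rho\mathbf G$, where $\mathbf G\sim N(\mathbf 0,\mathbb I_p)$ and $\rho>0$ is independent of $\mathbf G$, with a fixed law satisfying $E\rho^2=1$ and $E\rho^4=\infty$.

Clearly (C.1) fails. For all $j\ne k$, the indicators of $\{|Y_{1j}|\le1\}$ and $\{|Y_{1k}|\le1\}$ have the same covariance $\operatorname{Var}\{P(|\rho G_1|\le1\mid\rho)\}>0$. So (C.2) also fails when $p\to\infty$.

In each fixed dimension $k$, the law of large numbers gives an $n_k$ such that $P(\|\tilde S_n-\mathbb I_k\|>1/k)\le1/k$ for $n\ge n_k$. Take the $n_k$ strictly increasing, and let $p=k$ for $n_k\le n<n_{k+1}$. Then $p\to\infty$ and (C.3) holds.

## 5. PROOFS

Write $a=\lambda/n$ and $\iota=\sqrt{-1}$, and let $\mathbb 1(\cdot)$ be the indicator function. All limits are as $n\to\infty$. We begin with a deterministic inequality.

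**Proposition.** *If $S_n$ is nonsingular and $4a^2H_n\le1/4$, then*

$$-aH_n\le\log R_n(\boldsymbol\mu_0)\le-aH_n+4a^2H_n.$$

*Proof.* The weights $\pi_i=1/n$ give the lower bound. For the upper bound, put

$$b_i=2a(\bar{\mathbf X}_n-\boldsymbol\mu_0)'S_n^{-1}(\mathbf X_i-\bar{\mathbf X}_n).$$

Then $\sum_ib_i=0$ and, by the definition of $S_n$, $\sum_ib_i^2=4a^2H_n$. In particular $|b_i|\le1/2$.

Fix positive weights $\pi\in\Pi_n$. The penalty is convex in $\mathbf v$, so it lies above its tangent at $\bar{\mathbf X}_n$:

$$\lambda(\mathbf v-\boldsymbol\mu_0)'S_n^{-1}(\mathbf v-\boldsymbol\mu_0)\ge aH_n+\sum_in\pi_ib_i.\tag{5.1}$$

Apply $\log x\le x-1$ at $x=n\pi_i(1+b_i)$, and use $\log(1+b)\ge b-b^2$ for $|b|\le1/2$. This gives

$$\sum_i\log(n\pi_i)\le\sum_i\big\{n\pi_i(1+b_i)-1-b_i+b_i^2\big\}=\sum_in\pi_ib_i+4a^2H_n.$$

Subtract (5.1) and take the supremum over $\pi$. $\square$

*Proof of the Theorem.*

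**Step 1: Reduction.** Define

$$W=\frac1{n\sqrt{2p}}\sum_{i\ne k}\mathbf Y_i'\mathbf Y_k.$$

The variables $\mathbf Y_i'\mathbf Y_k$, $i<k$, are uncorrelated, with mean $0$ and variance $p$. Hence $EW^2\le1$.

By (C.3), $\operatorname{tr}\tilde S_n=p+o_p(\sqrt p)$. Also $\tilde S_n$ is invertible with probability tending to one, and $\|\tilde S_n^{-1}-\mathbb I_p\|=o_p(p^{-1/2})$. Invertibility forces $p\le n$ for large $n$, so that $E\|\bar{\mathbf Y}_n\|^2=p/n\le1$. Expanding the square, we get

$$n\|\bar{\mathbf Y}_n\|^2=\sqrt{2p}\,W+\operatorname{tr}\tilde S_n+\|\bar{\mathbf Y}_n\|^2=p+\sqrt{2p}\,W+o_p(\sqrt p).\tag{5.2}$$

In particular $n\|\bar{\mathbf Y}_n\|^2/p\to_p1$. Therefore

$$H_n=n\bar{\mathbf Y}_n'\tilde S_n^{-1}\bar{\mathbf Y}_n=n\|\bar{\mathbf Y}_n\|^2+o_p(\sqrt p)=O_p(p).$$

Since $a=o(p^{-1/2})$, we have $a^2H_n=o_p(1)$ and $aH_n=o_p(\sqrt p)$. The Proposition thus applies with probability tending to one, and yields

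$$-a^{-1}\log R_n(\boldsymbol\mu_0)=H_n+o_p(\sqrt p)=p+\sqrt{2p}\,W+o_p(\sqrt p).$$

It remains to show that $W\to^dN(0,1)$.

**Step 2: The Lindeberg condition.** Let $\mathcal F=\sigma(\mathbf Y_1,\dots,\mathbf Y_{n-1})$ and

$$\mathbf u=\frac1{\sqrt{np}}\sum_{i<n}\mathbf Y_i,\qquad D=\sqrt{2/n}\;\mathbf u'\mathbf Y_n.$$

Thus $D$ is the sum of the terms of $W$ that involve $\mathbf Y_n$, and $W-D$ is $\mathcal F$-measurable. Since $E\|\mathbf u\|^2\le1$,

$$E(D\mid\mathcal F)=0,\qquad E(D^2\mid\mathcal F)=2\|\mathbf u\|^2/n,\qquad ED^2\le2/n.\tag{5.3}$$

As $E\|\mathbf u-\sqrt{n/p}\,\bar{\mathbf Y}_n\|^2=1/n$, (5.2) gives $\|\mathbf u\|\to_p1$. Using $E\|\mathbf u\|^2\le1$ again, and bounded convergence,

$$E\big|\|\mathbf u\|^2-1\big|\le2E(1-\|\mathbf u\|^2)^+\to0.\tag{5.4}$$

Let $\mathbf Y_1^*,\dots,\mathbf Y_n^*$ be an independent copy of the sample, with sample covariance matrix $\tilde S_n^*$. By (C.3), $\mathbf u'\tilde S_n^*\mathbf u\to_p1$. Jensen's inequality, independence given $\mathcal F$, and bounded convergence now give

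$$\big(Ee^{-D^2}\big)^n\le E\big[\{E(e^{-D^2}\mid\mathcal F)\}^n\big]=E\exp\Big(-\frac2n\sum_{i=1}^n(\mathbf u'\mathbf Y_i^*)^2\Big)\le Ee^{-2\mathbf u'\tilde S_n^*\mathbf u}\to e^{-2}.$$

Taking $n$th roots, $Ee^{-D^2}\le1-2/n+o(1/n)$. Put $g(x)=e^{-x}-1+x\ge0$. Since $ED^2\le2/n$, it follows that $nEg(D^2)\to0$. The ratio $g(x)/x$ is positive and increasing on $(0,\infty)$. Hence, for every $\epsilon>0$,

$$nE\big[D^2\,\mathbb 1(|D|>\epsilon)\big]\le\frac{\epsilon^2}{g(\epsilon^2)}\,nEg(D^2)\to0.\tag{5.5}$$

**Step 3: The normal limit.** Let $\phi_n(t)=Ee^{\iota tW}$, which is continuously differentiable because $EW^2<\infty$. The variable $D$ contains a fraction $2/n$ of the terms of $W$. By symmetry in the observations,

$$\phi_n'(t)=\iota E\big[We^{\iota tW}\big]=\frac{\iota n}2E\big[De^{\iota tD}\,e^{\iota t(W-D)}\big].$$

Write $De^{\iota tD}=D+\iota tD^2+r$, where $|r|\le\min\{t^2|D|^3/2,\;2|t|D^2\}$. Conditioning on $\mathcal F$ and using (5.3), we obtain for every $\epsilon>0$

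$$\Big|\phi_n'(t)+tE\big[\|\mathbf u\|^2e^{\iota t(W-D)}\big]\Big|\le\frac n2E|r|\le\frac{t^2\epsilon}2+|t|\,nE\big[D^2\,\mathbb 1(|D|>\epsilon)\big].$$

Moreover,

$$\Big|E\big[\|\mathbf u\|^2e^{\iota t(W-D)}\big]-\phi_n(t)\Big|\le E\big|\|\mathbf u\|^2-1\big|+|t|\,E|D|.$$

Since $\epsilon$ is arbitrary, (5.3)–(5.5) show that $\phi_n'(t)+t\phi_n(t)\to0$ uniformly on bounded intervals. Consequently, for every $t$,

$$e^{t^2/2}\phi_n(t)-1=\int_0^te^{s^2/2}\{\phi_n'(s)+s\phi_n(s)\}\,ds\to0.$$

By Lévy's continuity theorem, $W\to^dN(0,1)$. This proves (3.1), and with it (3.2). $\square$
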